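\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}

\title[Pointwise energy and time delay]{A Pointwise Conserved Coercive Energy\\
Removes the Time Delay\\ from Regular Variational Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conserved energy of an autonomous variational problem with time delay
$\tau$ contains an integral over one delay interval. We ask when there is
instead a pointwise energy: a function of finitely many samples
$q(t+k\tau)$, $\dot q(t+k\tau)$, conserved by virtue of the Euler--Lagrange
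equation at the sample times. Suppose that the Lagrangian is convex in the
velocities, strongly so in the present one, and that its energy is coercive.
We prove that a pointwise energy forces the extremals on the real line to be
smoothly conjugate, for every $\tau$, to those of the problem without delay.
A Hamiltonian version covers regular optimal control problems with state delay
and coercive Hamiltonian. For $L=\frac12|\dot q(t)|^2-W(q(t),q(t-\tau))$ on
$\R^n$, with analytic $W$ or coercive energy, a pointwise energy exists if and
only if an orthogonal linear filter removes the delay. In that case $n$
consecutive samples suffice, and this number is sharp.
\end{abstract}

\maketitle


\section{Introduction}

Conservation of energy is the most familiar instance of Noether's theorem.
A Lagrangian that does not depend on time yields a function of position and
velocity that is constant on each extremal, and this lowers the order of the
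Euler--Lagrange system by one. In the presence of a delay $\tau$ the system
couples the times $t-\tau$, $t$ and $t+\tau$, and its solutions usually form an
infinite-dimensional family. One would not expect a single first integral to
change that.

Frederico and Torres \cite{FT} introduced constants of motion with time delay,
which are functions of position and velocity at these three times, and proposed
a formula for the one attached to time translations. That formula is not
constant along all extremals (Example~\ref{ex:1}). Its constancy is an
additional DuBois--Reymond equation, which can be imposed on the extremals as in
\cite{FOT}. Dorodnitsyn, Kozlov and Meleshko \cite{DKM1,DKM2} observed that this
equation is not equivalent to the Euler--Lagrange equation. They derived a
differential-difference identity, which yields a first integral when its
difference part happens to be a total derivative. What is always conserved is an
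energy with memory, as for other nonlocal problems \cite{BS}.

This leaves a question that, as far as we know, has not been asked.
\emph{For which Lagrangians can the energy formula of \cite{FT} be corrected
into a conservation law that still uses only finitely many samples?}
We allow every telescoping correction, and we require conservation to follow
from the Euler--Lagrange equation at the sample times
(Definition~\ref{def:pe}). The answer is that such a \emph{pointwise energy}
eliminates all but finitely many degrees of freedom.

For smooth Lagrangians on $\R^n$ that satisfy the convexity condition
\eqref{C} and have coercive energy, a pointwise energy makes the extremals on the
real line conjugate to those of the problem with $\tau=0$
(Theorem~\ref{thm:lag}). Energies, periods and actions are then independent of
the delay. On a long finite interval, the history influences the middle part of
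an extremal through only $2n$ numbers. For mechanical Lagrangians with analytic
potential or coercive energy we obtain a complete classification, with a finite
algebraic test (Theorem~\ref{thm:mech}). In this class, whenever a pointwise
energy exists, the three samples of \cite{FT} suffice if $n\le3$; they need not
suffice if $n\ge4$.

The closest earlier results concern lattices and field theories. Linear
one-dimensional lattices whose bands are all flat are decoupled by local unitary
maps \cite{DAMF}; see also \cite{SHR}. The paper \cite{DAMF} also studies which
cubic terms, added to such a lattice Schr\"odinger equation, keep compactly
supported data confined. Theorem~\ref{thm:mech} decouples the full nonlinear
potential and assumes nothing about a linear part. The first moment of the
energy density, which we use to change the delay, is known in physics as the
Carroll boost, and its link with static energy and the absence of propagation is
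familiar there \cite{Bruce,IJO}. The passage from a delayed problem to a chain of
samples is classical \cite{Guinn}. Other borrowed arguments are credited where
they occur.

Section~\ref{sec:rev} recalls the energy balance and makes the question precise.
Section~\ref{sec:main} treats general Lagrangians, mechanical Lagrangians, and
regular coercive optimal control problems with state delay, in that order.
Section~\ref{sec:ex} contains three examples.


\section{Review of Energy Conservation with Time Delay}
\label{sec:rev}

Consider the problem of minimizing
\begin{equation}
\label{P}
\int_{t_1}^{t_2}L\bigl(q(t),\dot q(t),q(t-\tau),\dot q(t-\tau)\bigr)\,dt,
\end{equation}
with $q$ prescribed on $[t_1-\tau,t_1]$ and at $t_2$. The Lagrangian
$L(q,v,q',v')$ is a smooth, that is $C^\infty$, function on $(\R^n)^4$.

\begin{notation}
For a sequence $\x=(x_k)_{k\in\mathbb Z}$ in $\R^{2n}$ let
$(\sigma\x)_k=x_{k+1}$. A \emph{local function} $g(\x)$ is a smooth function of
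finitely many terms, and $g_k=g\circ\sigma^k$. It \emph{uses $m$ samples} if it
depends only on $m$ consecutive terms. The samples of a curve $x$ form the
sequence
\[
[x]_\tau(t)=\bigl(x(t+k\tau)\bigr)_{k\in\mathbb Z}.
\]
Every finite block occurs in periodic sequences of all large periods. Hence
identities between local functions can be checked on such sequences.
\end{notation}

Writing $x_k=(q_k,v_k)$, we introduce the local functions
\begin{gather*}
\ell=L(q_0,v_0,q_{-1},v_{-1}),\qquad
P=\partial_{v_0}(\ell+\ell_1),\\
F=\partial_{q_0}(\ell+\ell_1),\qquad
e=v_0\cdot P-\ell .
\end{gather*}
On $[t_1,t_2-\tau]$ the Euler--Lagrange equation of \eqref{P} reads (see \cite{FT})
\begin{equation}
\label{EL}
\frac{d}{dt}P\bigl([q,\dot q]_\tau(t)\bigr)=F\bigl([q,\dot q]_\tau(t)\bigr).
\end{equation}
An \emph{entire extremal} is a $C^2$ solution of \eqref{EL} on $\R$; no growth
condition is imposed. For $\tau=0$, equation \eqref{EL} is the classical
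Euler--Lagrange equation of
\[
L^0(q,v)=L(q,v,q,v).
\]

Up to sign, $e$ is the quantity that \cite{FT} associates with time
translations. Put
$\Pi(t)=\partial_{q'}L\cdot\dot q(t-\tau)+\partial_{v'}L\cdot\ddot q(t-\tau)$,
with the arguments of $L$ as in \eqref{P}. The chain rule and \eqref{EL} give
\[
\frac{d}{dt}\,e\bigl([q,\dot q]_\tau(t)\bigr)=\Pi(t+\tau)-\Pi(t).
\]
Thus the conserved quantity is $e-\int_t^{t+\tau}\Pi$.

Adding $g(q,v)-g(q',v')$ to $L$ leaves \eqref{EL} unchanged and alters $e$ by a
telescoping term. The energy density should therefore be considered only up to
such terms.

\begin{definition}[Equivalence and coercivity]
Local functions $g$ and $\tilde g$ are \emph{equivalent}, $g\sim\tilde g$, if
$\sum_{k=1}^Ng_k=\sum_{k=1}^N\tilde g_k$ on $N$-periodic sequences, for every
$N$. We call $g$ \emph{coercive} if there is a function $\theta$ on $\R^{2n}$,
bounded below and tending to $+\infty$ at infinity, such that
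$\sum_{k=1}^Ng_k(\x)\ge\sum_{k=1}^N\theta(x_k)$ on $N$-periodic sequences, for
every $N$.
\end{definition}

For instance, $g\sim g+f\circ\sigma-f$ for every local $f$. If the terms of $\x$
lie in a fixed bounded set, comparison with the periodic extension of
$x_1,\dots,x_N$ gives, in the two situations respectively,
\begin{equation}
\label{O1}
\sum_{k=1}^N(g_k-\tilde g_k)(\x)=O(1),\qquad
\sum_{k=1}^N\theta(x_k)\le\sum_{k=1}^Ng_k(\x)+O(1),
\end{equation}
uniformly in $N$.

\begin{definition}[Pointwise energy]
\label{def:pe}
A local function $E\sim e$ is a \emph{pointwise energy} of $L$ if there is an
integer $r\ge0$ such that, for every $C^2$ curve $q$,
\[
\frac{d}{dt}E\bigl([q,\dot q]_\tau(t)\bigr)=0
\]
at each $t$ for which \eqref{EL} holds at the times $t+k\tau$, $|k|\le r$.
\end{definition}

\begin{remark}
This is the kind of law obtained by differentiating and then substituting the
equation and its shifts, as one does in proofs of Noether's theorem. The values
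of $q,\dot q,\ddot q$ at distinct times are independent, so the definition does
not depend on $\tau>0$. We do not study functions whose constancy along extremals
does not follow from the equation at the sample times.
\end{remark}


\section{Main Results: removal of the time delay}
\label{sec:main}

In Section~\ref{sub1} we turn a pointwise energy into a flow that changes the
delay. Section~\ref{sub2} classifies the mechanical Lagrangians that have a
pointwise energy, and Section~\ref{sub3} gives the optimal control version.


\subsection{Calculus of variations with time delay}
\label{sub1}

We call $L$ \emph{regular} if, for some continuous function $\mu>0$, its Hessian
with respect to $(v,v')$ satisfies
\begin{equation}
\label{C}
\partial^2_{(v,v')}L\,[(a,b),(a,b)]\ge\mu(q,q')\,|a|^2
\qquad\text{for all }a,b\in\R^n .
\end{equation}
Dependence on the delayed velocity is allowed but not required.

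For local functions of $x_k=(q_k,p_k)$ put $\{f,g\}=\sum_k\{f,g\}^k$, where
\[
\{f,g\}^k=\partial_{q_k}f\cdot\partial_{p_k}g-\partial_{p_k}f\cdot\partial_{q_k}g .
\]
A local function $h$ defines the derivation $Xf=\sum_j\{f,h_j\}$, with components
$X^k=Xx_k=X^0\circ\sigma^k$. All these sums are finite. On $N$-periodic sequences,
$X$ is the Hamiltonian vector field of $H_N=\sum_{k=1}^Nh_k$.

\begin{lemma}[Legendre transformation]
\label{lem:leg}
Let $L$ be regular, with pointwise energy $E$. Then
$\mathcal L:(q_k,v_k)_k\mapsto(q_k,P_k)_k$ is a bijection of the space of all
sequences, and $E=h\circ\mathcal L$ for a local function $h$ such that
\[
Xh=0,\qquad X^0\circ\mathcal L=(v_0,F).
\]
If $e$ is coercive, so is $h$.
\end{lemma}

\begin{proof}
Let $I=\{-r,\dots,r\}$, and let $I'\supset I$ be a finite set that contains all
indices occurring in $E$ and in $P_k$, $k\in I$. The map $v_I\mapsto P_I$ is the
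gradient of $\sum_{k=-r}^{r+1}\ell_k$, which is strongly convex in $v_I$ by
\eqref{C}. It is therefore a diffeomorphism, and we can write
$E=h(q_{I'},P_I,v_{I'\setminus I})$ with $h$ smooth. At any point we may choose
the accelerations $\dot v_{I'\setminus I}$ freely and solve the linear equations
$\dot P_I=F_I$ for $\dot v_I$. Definition~\ref{def:pe} then gives
\[
\partial_qh\cdot v+\partial_{P_I}h\cdot F_I
+\partial_{v_{I'\setminus I}}h\cdot\dot v_{I'\setminus I}=0 .
\]
Hence $h$ does not depend on $v_{I'\setminus I}$, that is, $E=h\circ\mathcal L$.

On $N$-periodic sequences, $\sum_{k=1}^N\ell_k$ is an ordinary Lagrangian,
strongly convex in the velocities. Its Legendre transformation is $\mathcal L$
and its energy is $\sum e_k=\sum E_k$. So its Hamiltonian is $H_N$, which gives
$X^0\circ\mathcal L=(v_0,F)$. The function $E$ is constant along its extremals,
which gives $Xh=0$. These identities are local, so they hold on all sequences.
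For the same reason the map $(q_k,p_k)_k\mapsto(q_k,Xq_k)_k$, which inverts
$\mathcal L$ on periodic sequences, inverts it everywhere.

If $e$ is coercive with function $\theta$, then $h$ is coercive with the function
\[
\tilde\theta(q,p)=\inf\bigl\{\tfrac13\bigl(\theta(x_{-1})+\theta(x_0)+\theta(x_1)\bigr):
\ q_0=q,\ P(\x)=p\bigr\}. \qedhere
\]
\end{proof}

By the lemma, the substitution $x=(q,P([q,\dot q]_\tau))$ turns \eqref{EL} into
\begin{equation}
\label{HD}
\dot x(t)=X^0\bigl([x]_\tau(t)\bigr).
\end{equation}
It identifies the entire extremals with the set $\E_\tau$ of $C^1$ solutions of
\eqref{HD} on $\R$.

Up to and including Theorem~\ref{thm:flow}, \emph{$h$ is any local function with
$Xh=0$}. After a shift, which does not change $X$, we assume that $h$ depends only
on $x_0,\dots,x_R$. The \emph{window} of a sequence is $w=(x_{-R},\dots,x_R)$;
note that $X^0$ depends only on the window. The \emph{energy} of $x\in\E_\tau$ is
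the constant $h([x]_\tau(t))$.

Let $\psi^t$ be the local Hamiltonian flow of $A=\sum_{j=-R}^0h_j$ on the
finite-dimensional space of windows, and put $\Phi(t,w)=(\psi^tw)_0$.

\begin{lemma}[No propagation]
\label{lem:np}
Let $\x(s)$, for $s$ between $0$ and $t$, be a continuous path of sequences with
window $w(s)$, and suppose that $\dot x_k=X^k(\x)$ for $|k|\le R$. If
$\psi^{t-s}w(s)$ is defined for all these $s$, then
\begin{equation}
\label{np}
x_0(t)=\Phi(t,w(0)).
\end{equation}
If $h$ is coercive, the Hamiltonian flow of every finite sum of the $h_k$ is
complete, and its orbits through a bounded set remain in a bounded set.
\end{lemma}

\begin{proof}
Work on $N$-periodic sequences with $N$ large, and extend $\psi^t$ by the identity
outside the window. The function $G=H_N-A$ does not depend on $x_0$, and
$\{A,G\}=XA=0$. Since $\psi^t$ preserves $G$ and the bracket,
\[
\{x_0\circ\psi^t,G\}=\{x_0,G\}\circ\psi^t=0 .
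\]
Thus $X\Phi(t,\cdot)=\{\Phi(t,\cdot),A\}=\partial_t\Phi(t,\cdot)$ wherever $\Phi$
is defined. This identity involves finitely many terms, so it holds on all
sequences. It shows that $\Phi(t-s,w(s))$ is independent of $s$, which is
\eqref{np}.

For the last assertion, any finite sum of the $h_k$ commutes with $H_N$ for large
$N$, and $H_N$ has bounded sublevel sets.
\end{proof}

\begin{lemma}[Bounds and extension]
\label{lem:bd}
Let $h$ be coercive.
\begin{enumerate}
\item[(a)] Every $x\in\E_\tau$, $\tau\ge0$, is bounded by a constant that depends
only on $h$ and on the energy of $x$.
\item[(b)] Let $\tau>0$. If a continuous curve $x:\R\to\R^{2n}$ satisfies
\eqref{HD} on $[a,b]$, and $b-a\ge2(3R+1)\tau$, then $x$ agrees on
$[a+R\tau,b-R\tau]$ with an element of $\E_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\x=[x]_\tau(0)$ and let $c$ be the energy. By Lemma~\ref{lem:np}, $x$ is
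bounded. Since $h_k(\x)=c$ for all $k$, \eqref{O1} gives
$\sum_{k=1}^N\theta(x_k)\le Nc+O(1)$. Take for $N$ a large multiple of $2R+1$.
Then the mean of $\theta$ over some $2R+1$ consecutive terms is at most $c+1$.
This block lies in a bounded set determined by $c$. Apply Lemma~\ref{lem:np}
starting from the time of its central term.

(b) Define $(\phi^t\x)_k=\Phi(t,x_{k-R},\dots,x_{k+R})$. By Lemma~\ref{lem:np},
this is the flow of $H_N$ on $N$-periodic sequences. By locality, $\phi^t$ is a
flow on all sequences, it commutes with $\sigma$, and its orbits solve
$\dot x_k=X^k(\x)$.

Translate time so that $0$ is the midpoint of $[a,b]$, and put $\x=[x]_\tau(0)$
and $y(t)=(\phi^t\x)_0$. By \eqref{np}, $y=x$ on $[a+R\tau,b-R\tau]$, and
$(\sigma\x)_k=(\phi^\tau\x)_k$ for $|k|\le2R$. Applying $\phi^t$, we get
$(\phi^t\x)_{k+1}=(\phi^{t+\tau}\x)_k$ for $|k|\le R$ and all $t$. Hence
$y(t+k\tau)=(\phi^t\x)_k$ for $|k|\le R$, and $y\in\E_\tau$.
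\end{proof}

Since every $h_k$ is conserved, so is, formally, the first moment $\sum_kkh_k$.
We use the symmetry that it generates:
\[
Zf=\sum_kk\,\{f,h_k\},\qquad Z^k=Zx_k .
\]

\begin{lemma}[The first moment]
\label{lem:Z}
We have $XZ=ZX$ and $Z^k=Z^0\circ\sigma^k+kX^k$. If $h$ is coercive, then
$(Zh)([x]_\tau(t))=0$ for all $\tau\ge0$, $x\in\E_\tau$ and $t\in\R$.
\end{lemma}

\begin{proof}
The Jacobi identity and $Xh_k=0$ give $X\{f,h_k\}=\{Xf,h_k\}$, whence $XZ=ZX$.
The formula for $Z^k$ follows by shifting the summation index.

Consider the local function $J=\sum_{j<0\le k}\{h_j,h_k\}$, the usual energy
current of a lattice (cf.\ \cite[Appendix D]{Kitaev}). We have
$J\circ\sigma-J=\sum_k\{h,h_k\}=0$, and a shift-invariant local function is
constant. Moreover $J=\{A_-,A_+\}$, where $A_-=\sum_{j=-R}^{-1}h_j$ and
$A_+=\sum_{k=0}^Rh_k$. So $A_-$ changes at the constant rate $J$ along the orbits
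of $A_+$. These are bounded by Lemma~\ref{lem:np}, and therefore $J=0$.

Each $c^l=\{h,h_l\}$ satisfies $Xc^l=0$, so it is constant along $[x]_\tau(t)$.
In particular $c^l\circ\sigma^j=c^l$ there. Since $c^{-l}=-c^l\circ\sigma^{-l}$,
we obtain along $[x]_\tau(t)$
\[
Zh=\sum_ll\,c^l=2\sum_{l>0}l\,c^l=2J=0 . \qedhere
\]
\end{proof}

The next theorem shows that this symmetry changes the delay.

\begin{theorem}[Change of the delay]
\label{thm:flow}
Let $h$ be coercive, with $Xh=0$. For every $\tau>0$ the equation
\begin{equation}
\label{flow}
\partial_sx^s(t)=Z^0\bigl([x^s]_s(t)\bigr),\qquad 0\le s\le\tau,
\end{equation}
defines a bijection $x^0\mapsto x^\tau$ from $\E_0$ onto $\E_\tau$. It commutes
with time translations and preserves the energy. For $T$-periodic solutions it
preserves $\int_0^Tp\cdot\dot q\,dt$. Moreover, $x^\tau(t)$ is a smooth function
of $x^0(t)$, and $x^0(t)$ is a smooth function of the samples $x^\tau(t+k\tau)$,
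$|k|\le R$.
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the Banach space of $C^1$ curves $x$ such that $x$ and
$\dot x$ are bounded and uniformly continuous. It contains every $\E_s$, by
Lemma~\ref{lem:bd} and \eqref{HD}. Translations act on $\mathcal B$ as a strongly
continuous group of isometries. So the right side of \eqref{flow} is a continuous
map $[0,\tau]\times\mathcal B\to\mathcal B$, bounded and Lipschitz in $x$ on
bounded sets. Hence \eqref{flow} has unique local solutions, which can be
continued as long as they stay bounded.

Take a solution with $x^{s_0}\in\E_{s_0}$ for some $s_0$. Write $\x=[x^s]_s(t)$,
and put
\[
\varepsilon^s(t)=\dot x^s(t)-X^0(\x),\qquad \varepsilon_k=\varepsilon^s(t+ks).
\]
The terms $x_k=x^s(t+ks)$ satisfy, by Lemma~\ref{lem:Z},
\begin{equation}
\label{two}
\partial_tx_k=X^k(\x)+\varepsilon_k,\qquad
\partial_sx_k=Z^0(\sigma^k\x)+k\,\partial_tx_k=Z^k(\x)+k\varepsilon_k .
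\end{equation}
Since $XZ^0=ZX^0$, it follows that
\[
\partial_s\varepsilon^s(t)=\partial_t\bigl(Z^0(\x)\bigr)-\partial_s\bigl(X^0(\x)\bigr)
=\sum_{|k|\le R}\bigl(\partial_{x_k}Z^0-k\,\partial_{x_k}X^0\bigr)(\x)\,\varepsilon_k .
\]
Gronwall's inequality for $\sup_t|\varepsilon^s(t)|$ gives $\varepsilon^s=0$, that
is, $x^s\in\E_s$. By \eqref{two} and Lemma~\ref{lem:Z}, the $s$-derivative of the
energy is $Zh=0$. Lemma~\ref{lem:bd}(a) and \eqref{HD} now bound $x^s$ in
$\mathcal B$, so the solution exists on all of $[0,\tau]$. Taking $s_0=0$ and
$s_0=\tau$ gives the bijection. By uniqueness it commutes with translations.

If $x^s$ is $T$-periodic, integration by parts gives
\[
\frac{d}{ds}\int_0^Tp\cdot\dot q\,dt
=\int_0^T(\partial_sp\cdot\dot q-\partial_sq\cdot\dot p)\,dt
=\sum_{j,k}k\int_0^T\{h_j,h_k\}^0\,dt .
\]
By antisymmetry we may replace the factor $k$ by $(k-j)/2$. Also
$\{h_j,h_k\}^0=\{h,h_{k-j}\}^{-j}\circ\sigma^j$, and the shift does not affect
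the integral over a period. Summing first over $j$ with $k-j$ fixed, we find
$\frac12\int_0^TZh\,dt=0$.

Finally let $w(s)$ be the window of $[x^s]_s(0)$. By \eqref{np} and \eqref{two},
\[
\frac{dw_k}{ds}=Z^k\Bigl(\bigl(\Phi(js,w)\bigr)_{j\in\mathbb Z}\Bigr),
\qquad |k|\le R .
\]
This is a smooth ordinary differential equation in finite dimension. Its
evolution from $s=0$ to $s=\tau$ is a diffeomorphism between open sets, and it
sends $w(0)=(x^0(0),\dots,x^0(0))$ to $w(\tau)$. This proves the last assertion
for $t=0$, and by translation for all $t$.
\end{proof}

\begin{theorem}[Removal of the delay in Lagrangian form]
\label{thm:lag}
Let $L$ be regular, let $e$ be coercive, and suppose that $L$ has a pointwise
energy $E$. Then there is an integer $D$ such that the following holds for every
$\tau>0$.
\begin{enumerate}
\item[(a)] There is a smooth map $\Psi_\tau:\R^{2n}\to\R^n$ such that
\[
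q(t)=\Psi_\tau\bigl(y(t),\dot y(t)\bigr)
\]
defines a bijection from the entire extremals $y$ of $L^0$ onto the entire
extremals $q$ of $L$ with delay $\tau$. Conversely, $(y(t),\dot y(t))$ is a smooth
function of finitely many samples of $(q,\dot q)$.
\item[(b)] The value of $E$ along $q$ is the classical energy of $y$. The curve
$q$ is $T$-periodic if and only if $y$ is, and then
$\int_0^TL\,dt=\int_0^TL^0\,dt$.
\item[(c)] If $q\in C^2([a-\tau,b+\tau])$ satisfies \eqref{EL} on $[a,b]$, and
$b-a\ge2D\tau$, then $q$ agrees on $[a+D\tau,b-D\tau]$ with one of the entire
extremals in \textup{(a)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) and the assertion on periods follow from Lemma~\ref{lem:leg} and
Theorem~\ref{thm:flow}. So does the assertion on energies, because on constant
sequences $E$ and $e$ both equal the energy of $L^0$. Along a $T$-periodic curve,
integrating \eqref{O1} gives $N\int_0^T(E-e)\,dt=O(1)$, so this integral vanishes.
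Hence
\[
\int_0^TL\,dt=\int_0^T(p\cdot\dot q-e)\,dt=\int_0^Tp\cdot\dot q\,dt-TE,
\]
and both terms are preserved. For (c), extend $q$ to a $C^2$ curve on $\R$ and use
Lemma~\ref{lem:bd}(b), with $D=3R+1$.
\end{proof}

\begin{remark}
Part (c) applies to the $C^2$ extremals of \eqref{P}, with $a=t_1+\tau$ and
$b=t_2-\tau$. Whatever the history, they belong to one $2n$-parameter family
outside two boundary layers of fixed length.
\end{remark}

\begin{remark}
Lemma~\ref{lem:leg} alone restricts the dependence on delayed velocities. For
$L=\frac12v^2+\frac12(v+v')^2-W(q,q')$ we have $P=v_{-1}+3v_0+v_1$, so
$\mathcal L$ is not injective on sequences. No choice of $W$ gives a pointwise
energy.
\end{remark}


\subsection{Mechanical Lagrangians with time delay}
\label{sub2}

We now consider
\begin{equation}
\label{mech}
L=\tfrac12|v|^2-W(q,q'),\qquad q\in\R^n,
\end{equation}
with $W$ smooth. Here $\mathcal L$ is the identity, and $h=E$ in
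Lemma~\ref{lem:leg}.

Let $\V$ be the space of finitely supported sequences in $\R^n$, with its
Euclidean product. Let $\V_{\ge j}$ consist of those supported in $k\ge j$, and
let $S=\sigma^{-1}$ be the shift to the right.

\begin{definition}[Orthogonal filter]
An \emph{orthogonal filter of length $m$} is an orthogonal bijection of $\V$ of
the form $(Uq)_k=\sum_{j=0}^{m-1}U_jq_{k-j}$, with real $n\times n$ matrices
$U_j$. It \emph{removes the delay} if $W(q_0,q_{-1})\sim V((Uq)_0)$ for some
smooth function $V$.
\end{definition}

These are the paraunitary filters of signal processing \cite{Vai}. Both $U$ and
$U^{-1}=U^{\mathsf T}$ are finite convolutions. They therefore act on all
sequences, and orthogonally on the $N$-periodic ones.

For $q\in\V$ let $K(q):\V\to\V$ be the Hessian of the formal sum
$\sum_kW(q_k,q_{k-1})$. It is symmetric and block tridiagonal, and
$SK(q)S^{-1}=K(Sq)$. Define
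\[
\Lambda_{-1}=0,\qquad \Lambda_0=\V_{\ge0},\qquad
\Lambda_{j+1}=\Lambda_j+\operatorname{span}\{K(q)a:q\in\V,\ a\in\Lambda_j\}
\quad(j\ge0).
\]
For $j\ge0$ we have $\V_{\ge0}\subset\Lambda_j\subset\V_{\ge-j}$, hence
$\V=\Lambda_j\oplus\Lambda_j^\perp$. By induction, $S\Lambda_j\subset\Lambda_j$.

Lemma~\ref{lem:np} gives information on products of Hessians along one
trajectory, whereas $\Lambda_j$ involves Hessians at unrelated points. To pass
from the first to the second we use a local uniqueness property of the Radon
transform. Its proof by moments is classical; cf.\ \cite{Str}.

\begin{lemma}
\label{lem:radon}
Let $g(s,\rho)$ be continuous on $\R\times[0,\infty)$ and vanish for $s\ge0$. If
$\int_0^\infty g(t+\kappa\rho,\rho)\,d\rho=0$ for all $t\in\R$ and $\kappa>0$,
then $g=0$.
\end{lemma}

\begin{proof}
After mollifying in $s$, we may assume that $\partial_sg$ is continuous and that
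$g=0$ for $s\ge1$. The moments
$G_j(t,\kappa)=\int_0^\infty\rho^jg(t+\kappa\rho,\rho)\,d\rho$ vanish for $t\ge1$
and satisfy $\partial_tG_{j+1}=\partial_\kappa G_j$. Since $G_0=0$, all of them
vanish. The function $\rho\mapsto g(t+\kappa\rho,\rho)$ has compact support, so it
is zero by the Weierstrass approximation theorem.
\end{proof}

\begin{lemma}[Confinement of the Hessians]
\label{lem:conf}
Suppose that $W$ is real-analytic or that $e$ is coercive. If \eqref{mech} has a
pointwise energy that uses $R+1$ samples, then $\Lambda_j\subset\V_{\ge-R}$ for
all $j$.
\end{lemma}

\begin{proof}
\emph{Step 1: Jacobi fields do not spread.} Let $y(t)$ be a solution of the
$N$-periodic chain $\ddot y=-\nabla\sum_{k=1}^NW(y_k,y_{k-1})$. If the cyclic
distance between $j$ and $k$ exceeds $R$, then
\begin{equation}
\label{jac}
\partial y_k(t)/\partial\dot y_j(t_0)=0
\end{equation}
on the whole interval of existence. In the coercive case this follows from
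\eqref{np}. In the analytic case \eqref{np} gives it for $t$ near $t_0$, and the
left side is analytic in $t$.

\emph{Step 2: the statement to be proved by induction.} Suppose that the lemma is
false. Then some $\nu\in\V$, supported at a single index less than $-R$, is not
orthogonal to some $\Lambda_m$. Take $m$ minimal, so that $m\ge1$. For a
\emph{line} $\gamma(t)=q+tv$, with $q,v\in\V$, define
\[
\lambda_m(t)=\max(-t,0)\,\nu,\qquad
\lambda_{j-1}(t)=\int_t^\infty(s-t)K(\gamma(s))\lambda_j(s)\,ds\quad(1\le j\le m).
\]
These functions are continuous and vanish for $t\ge0$. Since $K$ is symmetric,
descending induction gives $\lambda_j(t)\perp\Lambda_{j-1}$. We shall prove, for
$j=0,\dots,m$, the stronger statement
\[
(\mathrm S_j)\qquad \lambda_j(t)\perp\Lambda_j
\quad\text{for all lines $\gamma$ and all $t$.}
\]
Statement $(\mathrm S_m)$ contradicts the choice of $\nu$.

\emph{Step 3: proof of $(\mathrm S_0)$ by a limit of high velocities.} Fix
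$\gamma$, $t<0$ and $a\in\Lambda_0$. Choose $N>4(R+m+2)$ so large that $q,v,a,\nu$
are supported in $[-N/4,N/4]$, and regard them as $N$-periodic. Let $y^\delta$
solve the periodic chain with $W$ replaced by $\delta^2W$ and with data $(q,v)$ at
time $0$. For small $\delta$ it exists on $[t,0]$, and it converges there
uniformly to $\gamma$ as $\delta\to0$. Let
\[
\ddot\xi=-\delta^2K(y^\delta)\xi,\qquad \xi(t)=0,\quad\dot\xi(t)=a,
\]
be the corresponding Jacobi field of the periodic chain. After rescaling time,
\eqref{jac} gives $\langle\nu,\xi(0)\rangle=0$. Expand
$\xi=\sum_i(-\delta^2)^i\xi^i$, where
\[
\xi^0(s)=(s-t)a,\qquad
\xi^{i+1}(s)=\int_t^s(s-s')K(y^\delta(s'))\xi^i(s')\,ds' .
\]
We have $|\xi^i|\le C^{i+1}$ on $[t,0]$, uniformly for small $\delta$. For
$i\le m$ the support of $\xi^i$ stays away from the ends of the period, and
$\xi^i(s)\in\Lambda_i$. So the terms with $i<m$ are orthogonal to $\nu$, and
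$\langle\nu,\xi^m(0)\rangle=O(\delta^2)$. By Fubini's theorem and the symmetry of
$K$, the left side tends to $\langle\lambda_0(t),a\rangle$. This proves
$(\mathrm S_0)$.

\emph{Step 4: two invariance properties.} If $a\in\Lambda_{i-1}$ and
$\lambda\in\Lambda_i^\perp$, then $\langle\lambda,K(q)a\rangle=0$ for all $q$.
Differentiate this identity in an arbitrary direction. The symmetry of the third
derivatives of $W$ gives
\begin{equation}
\label{inv}
K(q+a)\lambda=K(q)\lambda,\qquad K(q+\lambda)a=K(q)a .
\end{equation}
By the first identity, $\lambda_j$ does not change when a line in $\Lambda_{j-1}$
is added to $\gamma$.

\emph{Step 5: $(\mathrm S_j)$ implies $(\mathrm S_{j+1})$ for $j<m$.}
Differentiating $(\mathrm S_j)$ twice, we get, for every line,
\begin{equation}
\label{diag}
\langle\lambda_{j+1}(t),K(\gamma(t))a\rangle=0,\qquad a\in\Lambda_j .
\end{equation}
We know that $\lambda_{j+1}\perp\Lambda_j$. It remains to show that
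$\lambda_{j+1}\perp b$, where $b=K(y)a$ with $a\in\Lambda_j$ and $y\in\V$. By
\eqref{inv} we may assume $y\in\Lambda_{j+1}$. If $j+1=m$, apply \eqref{diag} to
the constant line $y$; this suffices because $\lambda_m$ does not depend on the
line.

If $j+1<m$, write $\gamma=\gamma^\parallel+\gamma^\perp$ according to
$\V=\Lambda_{j+1}\oplus\Lambda_{j+1}^\perp$. For $z\in\Lambda_{j+1}$, $t\in\R$ and
$\kappa>0$, consider the line
\[
\tilde\gamma(s)=\gamma^\perp(s)+y+\kappa^{-1}(s-t)z .
\]
By Step 4 it has the same $\lambda_{j+2}$ as $\gamma$, and
$K(\tilde\gamma(t))a=b$. Therefore \eqref{diag} for $\tilde\gamma$ at time $t$
says that $\int_0^\infty g(t+\kappa\rho,\rho)\,d\rho=0$, where
\[
g(s,\rho)=\rho\,\bigl\langle\lambda_{j+2}(s),\,K(\gamma^\perp(s)+y+\rho z)\,b\bigr\rangle .
\]
Lemma~\ref{lem:radon} gives $g=0$ for every $z$. Taking $\rho=1$ and
$z=\gamma^\parallel(s)-y$, we find
$\langle\lambda_{j+2}(s),K(\gamma(s))b\rangle=0$ for every $s$. Integration gives
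$\langle\lambda_{j+1}(t),b\rangle=0$, as required.
\end{proof}

\begin{theorem}[Classification of mechanical Lagrangians]
\label{thm:mech}
Let $L$ have the form \eqref{mech}, and suppose that $W$ is real-analytic or that
$e$ is coercive. The following are equivalent:
\begin{enumerate}
\item[(i)] $L$ has a pointwise energy, with any number of samples;
\item[(ii)] $\Lambda_n=\Lambda_{n-1}$;
\item[(iii)] an orthogonal filter of length $n$ removes the delay.
\end{enumerate}
In that case $y(t)=\sum_{j=0}^{n-1}U_jq(t-j\tau)$ transforms \eqref{EL} into
$\ddot y=-\nabla V(y)$, and $\frac12|\dot y|^2+V(y)$ is a pointwise energy that
uses $n$ samples.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We follow the saturation argument of G\'erard and Levelt
\cite{GL}. Call a subspace \emph{invariant} if every $K(q)$ preserves it. Then
$\Lambda=\bigcup_j\Lambda_j$ is the least invariant subspace containing
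$\Lambda_0$, and $S\Lambda\subset\Lambda$ is also invariant. By
Lemma~\ref{lem:conf}, $\Lambda\subset\V_{\ge-R}$ for some $R$. If
$d=\dim\Lambda/\V_{\ge0}$, then $\dim\Lambda/\V_{\ge1}=d+n$ and
$\dim S\Lambda/\V_{\ge1}=d$. So
\begin{equation}
\label{dim}
\dim\Lambda/S\Lambda=n .
\end{equation}
Put $M_j=\Lambda_j+S\Lambda$ for $j\ge-1$. If $M_j=M_{j-1}$, this subspace is
invariant and contains $\Lambda_0$, so it equals $\Lambda$. Thus the $M_j$
increase strictly until they reach $\Lambda$, and \eqref{dim} gives
$\Lambda=\Lambda_{n-1}+S\Lambda$. By iteration,
$\Lambda=\Lambda_{n-1}+S^i\Lambda$ for all $i\ge1$. For large $i$ we have
$S^i\Lambda\subset\Lambda_0$, so $\Lambda=\Lambda_{n-1}$.

(ii)$\Rightarrow$(iii). Now $\Lambda=\Lambda_{n-1}\subset\V_{\ge1-n}$ is
invariant, and \eqref{dim} holds as before. Consider the wandering subspace
$\mathcal C=\Lambda\cap(S\Lambda)^\perp$, as in \cite{Halmos}. It has dimension
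$n$, and its elements are supported in $[1-n,0]$. The spaces $S^k\mathcal C$ are
mutually orthogonal, and they are invariant because $K$ is symmetric. They span
$\V$, since any vector lies in $S^{-i}\Lambda\cap(S^i\Lambda)^\perp$ for large $i$.

Choose an orthonormal basis $c^1,\dots,c^n$ of $\mathcal C$ and put
$(Uq)_k=(\langle S^kc^i,q\rangle)_{i=1}^n$. Then $U$ is an orthogonal filter of
length $n$, and every $UK(q)U^{-1}$ is block diagonal. Let $\Gamma(q)$ be the
gradient of $\sum_kW(q_k,q_{k-1})$. It follows that $(U\Gamma(U^{-1}y))_0$ depends
only on $y_0$ and has a symmetric Jacobian. Hence
\begin{equation}
\label{grad}
(U\Gamma(q))_k=\nabla V((Uq)_k)
\end{equation}
for a smooth $V$, which we normalize by $V(0)=W(0,0)$. On $N$-periodic sequences
the functions $\sum W(q_k,q_{k-1})$ and $\sum V((Uq)_k)$ have the same gradient
and the same value at $0$. So they coincide.

(iii)$\Rightarrow$(i). Differentiating the equality of the periodic sums gives
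\eqref{grad}. Equation \eqref{EL} reads $\ddot q(t)=-\Gamma([q]_\tau(t))_0$. If it
holds at the times $t-j\tau$, $0\le j<n$, then $\ddot y(t)=-\nabla V(y(t))$. Thus
$E=\frac12|(Uv)_0|^2+V((Uq)_0)$ is conserved. Finally $E\sim e$, because $U$ is
orthogonal and removes the delay.
\end{proof}

\begin{corollary}
\label{cor:nil}
Under the hypotheses of Theorem~\ref{thm:mech}, suppose that a pointwise energy
exists. Then every product of $n$ values of the matrix
$B=(\partial_{q'^{\,i}}\partial_{q^j}W)_{i,j}$, taken at arbitrary points, is zero.
In particular, if $n=1$ then $W=W_1(q)+W_2(q')$. If $W=W_1(q)+W_2(q-q')$, in any
dimension, then $W_2$ is affine.
\end{corollary}

\begin{proof}
Any such product is the block with indices $(-n,0)$ of a product of $n$ operators
$K(\cdot)$. That block vanishes because $\Lambda_n\subset\V_{\ge1-n}$. In the last
case $B=-\nabla^2W_2$ is symmetric and nilpotent, hence zero.
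\end{proof}


\subsection{Optimal control with time delay}
\label{sub3}

Consider the autonomous problem with a delay in the state,
\[
\int_{t_1}^{t_2}L\bigl(q(t),u(t),q(t-\tau)\bigr)dt\longrightarrow\min,\qquad
\dot q(t)=\varphi\bigl(q(t),u(t),q(t-\tau)\bigr),
\]
with smooth data and unconstrained controls. As in \cite{FT}, put
$H(q,u,q',p)=L+p\cdot\varphi$. An \emph{entire Pontryagin extremal} is a solution
on $\R$ of
\begin{equation}
\label{pmp}
\dot q(t)=\partial_pH(t),\qquad
\dot p(t)=-\partial_qH(t)-\partial_{q'}H(t+\tau),\qquad
\partial_uH(t)=0,
\end{equation}
where the argument $t$ abbreviates $(q(t),u(t),q(t-\tau),p(t))$.

\begin{definition}[cf.\ Definition~\ref{def:pe}]
The problem is \emph{regular} if $\partial_uH=0$ has a unique solution
$u^*(q,q',p)$, and this solution is smooth. We then put
\[
\mathsf H=H\bigl(q_0,u^*(q_0,q_{-1},p_0),q_{-1},p_0\bigr).
\]
A \emph{pointwise Hamiltonian} is a local function $h\sim\mathsf H$ that is
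conserved by virtue of \eqref{pmp} at the sample times, that is,
$\sum_k\{h,\mathsf H_k\}=0$.
\end{definition}

\begin{theorem}[Removal of the delay in Hamiltonian form]
\label{thm:oc}
Suppose that the problem is regular, that $\mathsf H$ or $-\mathsf H$ is coercive,
and that a pointwise Hamiltonian exists. Then for every $\tau>0$ there is a smooth
map $\R^{2n}\to\R^{2n}$ which, applied to $(q(t),p(t))$, takes the entire
Pontryagin extremals with delay $0$ bijectively onto those with delay $\tau$. This
bijection preserves the value of the pointwise Hamiltonian, the periods, and the
cost over a period.
\end{theorem}

\begin{proof}
Equivalent functions define the same derivation $X$. Since $\partial_uH=0$ at
$u^*$, system \eqref{pmp} is \eqref{HD} for $h$, and $Xh=0$. If $\mathsf H$ is
coercive, apply Theorem~\ref{thm:flow}. If $-\mathsf H$ is coercive, first replace
$p$ by $-p$ and $h(q,p)$ by $-h(q,-p)$, which preserves the form of \eqref{HD}.
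The cost over a period is $\int_0^T(\mathsf H-p\cdot\dot q)\,dt$, and it is
preserved as in Theorem~\ref{thm:lag}.
\end{proof}


\section{Examples}
\label{sec:ex}

Example~\ref{ex:1} shows that the energy formula of \cite{FT} can fail beyond
repair. Example~\ref{ex:2} proves that the number of samples in
Theorem~\ref{thm:mech} is sharp. Example~\ref{ex:3} exhibits a nonlinear conjugacy
in Theorem~\ref{thm:oc}.

\begin{example}
\label{ex:1}
Let $L=\frac12v^2-qq'$, $\tau=1$ and $[t_1,t_2]=[0,2]$. Choose a nonzero
$b\in C_c^\infty(0,1)$ and put, for $0\le t\le1$,
\[
q(t-1)=b^{(4)}(t)-b(t),\qquad q(t)=-\ddot b(t),\qquad q(t+1)=b(t).
\]
This smooth curve satisfies $\ddot q(t)=-q(t-1)-q(t+1)$ on $[0,1]$ and
$\ddot q(t)=-q(t-1)$ on $[1,2]$. It is thus an extremal in the sense of \cite{FT}.
It even minimizes \eqref{P} for its boundary data, since an admissible variation
$\eta$ increases the action by at least $(\pi^2/8-1)\int_0^2\eta^2\,dt$. The
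function $e=\frac12\dot q(t)^2+q(t)q(t-1)$ vanishes near $t=0$, whereas
Wirtinger's inequality gives
\[
\int_0^1e\,dt=\frac32\int_0^1\bigl(b^{(3)}\bigr)^2dt-\int_0^1\dot b^2\,dt>0 .
\]
So $e$ is not constant on $[0,1]$. By Corollary~\ref{cor:nil}, this Lagrangian has
no pointwise energy at all.
\end{example}

\begin{example}
\label{ex:2}
In \eqref{mech} take
\[
W(q,q')=2|q|^2+\sum_{i=1}^{n-1}q^i\,q'^{\,i+1}.
\]
The filter $y^i(t)=q^i(t-(i-1)\tau)$ removes the delay, so there is a pointwise
energy that uses $n$ samples. Here $B$ is a nilpotent Jordan block and
$B^{n-1}\ne0$. Hence $\Lambda_{n-1}\not\subset\V_{\ge2-n}$. By
Lemma~\ref{lem:conf}, no pointwise energy uses fewer than $n$ samples. For
$n\ge4$, therefore, none has the three-point form of \cite{FT}.
\end{example}

\begin{example}
\label{ex:3}
Let $q=(\alpha,\beta,\zeta)\in\R\times\R\times\mathbb C$, with real controls
$u_1,u_2,u_4,u_5$ and a complex control $u_3$. Consider
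\begin{gather*}
\dot\alpha=u_1,\qquad \dot\beta=u_2,\qquad
\dot\zeta=u_3+i(\alpha u_4+\beta u_5)\zeta,\\
L=\tfrac12|u|^2-\tfrac12|\zeta|^2-V\bigl(\alpha(t),\beta(t-\tau)\bigr),
\end{gather*}
where $V$ is smooth and tends to $+\infty$ at infinity. With the angular momentum
$M=p_\zeta\cdot i\zeta$, and with the index $0$ omitted,
\[
-\mathsf H=\tfrac12\bigl(p_\alpha^2+\alpha^2M^2+|p_\zeta|^2+|\zeta|^2\bigr)
+\tfrac12\bigl(p_\beta^2+\beta^2M^2\bigr)+V(\alpha,\beta_{-1}).
\]
This function is coercive. Define $-h$ by evaluating the second parenthesis at the
index $-1$. Distinct $h_k$ involve distinct samples of $(\alpha,p_\alpha)$ and of
$(\beta,p_\beta)$. They involve the remaining variables only through samples of
$M$ and $|p_\zeta|^2+|\zeta|^2$, which commute. Hence $\{h_j,h_k\}=0$, and $h$ is
a pointwise Hamiltonian. Integrating \eqref{flow} for this $h$ gives
\[
\alpha^\tau(t)=\alpha^0(t),\qquad \beta^\tau(t)=\beta^0(t+\tau),\qquad
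\zeta^\tau(t)=\zeta^0(t)\exp\Bigl(-iM\int_t^{t+\tau}\beta^0(s)^2\,ds\Bigr).
\]
By Theorem~\ref{thm:oc}, these formulas produce the states of all entire
Pontryagin extremals with delay $\tau$ from those without delay.
\end{example}


\begin{thebibliography}{99}

\bibitem{BS} B. Bakker and A. Scheel, Spatial Hamiltonian identities for
nonlocally coupled systems, \emph{Forum Math. Sigma} \textbf{6} (2018), e22.

\bibitem{Bruce} A. J. Bruce, Frozen motion: why single Carrollian scalars cannot
propagate, arXiv:2603.07081.

\bibitem{DAMF} C. Danieli, A. Andreanov, T. Mithun and S. Flach, Nonlinear caging
in all-bands-flat lattices, arXiv:2004.11871.

\bibitem{DKM1} V. A. Dorodnitsyn, R. V. Kozlov and S. V. Meleshko, Symmetries and
first integrals for variational ODEs with delay, arXiv:2303.09102.

\bibitem{DKM2} V. A. Dorodnitsyn, R. V. Kozlov and S. V. Meleshko, Delay ordinary
differential equations: from Lagrangian approach to Hamiltonian approach,
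arXiv:2409.08165.

\bibitem{FOT} G. S. F. Frederico, T. Odzijewicz and D. F. M. Torres, Noether's
theorem for nonsmooth extremals of variational problems with time delay,
arXiv:1212.4932.

\bibitem{FT} G. S. F. Frederico and D. F. M. Torres, Noether's symmetry theorem
for variational and optimal control problems with time delay,
\emph{Numer. Algebra Control Optim.} \textbf{2} (2012), 619--630; arXiv:1203.3656.

\bibitem{GL} R. G\'erard and A. H. M. Levelt, Invariants mesurant
l'irr\'egularit\'e en un point singulier des syst\`emes d'\'equations
diff\'erentielles lin\'eaires, \emph{Ann. Inst. Fourier} \textbf{23} (1973),
157--195.

\bibitem{Guinn} T. Guinn, Reduction of delayed optimal control problems to
nondelayed problems, \emph{J. Optim. Theory Appl.} \textbf{18} (1976), 371--377.

\bibitem{Halmos} P. R. Halmos, Shifts on Hilbert spaces,
\emph{J. Reine Angew. Math.} \textbf{208} (1961), 102--112.

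\bibitem{IJO} S. Iso, P. Jai-akson and T. Ozawa, Carrollian flat bands: quantum
geometry and a hierarchy of immobility, arXiv:2611.37069.

\bibitem{Kitaev} A. Kitaev, Anyons in an exactly solved model and beyond,
\emph{Ann. Physics} \textbf{321} (2006), 2--111.

\bibitem{SHR} P. Sathe, F. Harper and R. Roy, Compactly supported Wannier
functions and strictly local projectors, \emph{J. Phys. A} \textbf{54} (2021),
335302.

\bibitem{Str} R. S. Strichartz, Radon inversion---variations on a theme,
\emph{Amer. Math. Monthly} \textbf{89} (1982), 377--384.

\bibitem{Vai} P. P. Vaidyanathan, \emph{Multirate Systems and Filter Banks},
Prentice Hall, Englewood Cliffs, 1993.

\end{thebibliography}

\end{document}
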